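\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\bP{\mathbb{P}}
\def\ee{\mathbb{E}}
\def\vep{\varepsilon}
\def\cC{\mathcal{C}}

\begin{document}

\title{Long run risk sensitive control of nonhomogeneous Markov processes\\ with finite foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonhomogeneous Markov process is controlled under the long run risk sensitive criterion with
risk factor $\gamma\neq0$, and its rewards and transition operators are known only $k$ periods
ahead. Rewards lie in $[0,1]$ and ergodicity coefficients are at most $\Delta\in(0,1)$. The order
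of the minimax loss against a fully informed controller is found, the worst case being taken also
over state and control spaces. With $\theta=e^{|\gamma|}\Delta$ and $s=|\gamma|/\ln(1/\Delta)$, the
loss is of order $\theta^kk^{-s}$ if $s<1$, is of order $1/k$ if $s=1$, and tends to $1-1/s$ if
$s>1$. The rolling horizon strategy attains these orders and this limit. On a fixed finite state
space randomization removes the positive limit for $\gamma>0$, whereas for $\gamma<0$ the limit
persists with three states.
\end{abstract}

\section{Introduction}

Fix a Polish state space $E$ and a compact metric control space $U$. We write $C(E)$ for the
bounded continuous functions on $E$, $\|f\|=\sup|f|$ and $\|f\|_{sp}=\sup f-\inf f$. A
\emph{model} is a sequence $(c_n,\bP_n)_{n\ge0}$. Here $c_n$ is a bounded continuous reward on
$E\times U$, and $\bP_n^a(x,dy)$ is a transition kernel such that $(x,a)\mapsto\bP_n^af(x)$ is
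continuous for $f\in C(E)$. A \emph{strategy} $V=(\pi_n)$ draws the control $a_n$ from a Borel
kernel $\pi_n(\cdot\,|X_0,a_0,\ldots,X_n)$, so it may be randomized and history dependent. For
$\gamma\ne0$ the functional to be maximized is
\begin{equation}\label{fun}
J_x(V)=\liminf_{N\to\infty}J_{x,N}(V),\qquad
J_{x,N}(V)=\frac1{\gamma N}\ln\ee_x^V\exp\Big\{\gamma\sum_{i=0}^{N-1}c_i(X_i,a_i)\Big\}.
\end{equation}
Stettner \cite{Ste} obtains optimal controls for \eqref{fun} from the Bellman equation
\begin{equation}\label{Bel}
w_n+\lambda_n=\tilde T_nw_{n+1},\qquad
\tilde T_nw(x)=\sup_{a\in U}\Big[c_n(x,a)+\frac1\gamma\ln\bP_n^ae^{\gamma w}(x)\Big].
\end{equation}
His solution is the span norm limit of $\tilde T_n\cdots\tilde T_{n+k-1}0$ as $k\to\infty$. The
optimal control at time $n$ therefore depends on all future data. We ask how much must be lost
when only $k$ periods of data are available.

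A \emph{rule with foresight} $k\ge1$ assigns a strategy $(\pi_n)$ to each model on $(E,U)$, in such
a way that $\pi_n$ depends on the model only through $(c_i,\bP_i)$, $i\le n+k-1$. The basic example
is the \emph{rolling horizon strategy} $V^k$. It uses $a_n=u_n(X_n)$, where $u_n$ is a Borel
maximizer in $\tilde T_n(\tilde T_{n+1}\cdots\tilde T_{n+k-1}0)$. The \emph{loss} of a strategy $V$
at $x$ is $\sup_{V'}J_x(V')-J_x(V)$.

The ergodicity coefficients of a model are
\begin{equation}\label{defD}
\Delta_n=\sup_{x,x'\in E}\ \sup_{a,a'\in U}\ \sup_{B\text{ Borel}}
\big(\bP_n^a(x,B)-\bP_n^{a'}(x',B)\big).
\end{equation}
For $\Delta\in(0,1)$ let $\cC(\Delta)$ be the class of models with $0\le c_n\le1$ and
$\Delta_n\le\Delta$ for all $n$. Other ranges of rewards reduce to this one by rescaling $\gamma$.
Let $L_k(E,U)$ be the infimum, over rules with foresight $k$, of the supremum of the loss over
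initial states and models of class $\cC(\Delta)$ on $(E,U)$. Put $L_k=\sup_{E,U}L_k(E,U)$. Let
$\hat L_k$ be the supremum of the loss of $V^k$ over all spaces, models of class $\cC(\Delta)$,
initial states and choices of maximizers. Clearly $L_k\le\hat L_k$. Set
\begin{equation}\label{par}
r=e^{|\gamma|},\qquad\theta=r\Delta,\qquad s=\frac{|\gamma|}{\ln(1/\Delta)},
\qquad\text{so that}\qquad\theta=\Delta^{1-s}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
Let $\Delta\in(0,1)$, $\gamma\ne0$ and $k\ge1$.
\begin{enumerate}
\item[(i)] If $s<1$, there is a constant $C$, depending only on $\gamma$ and $\Delta$, such that
\[
C^{-1}\theta^kk^{-s}\le L_k\le\hat L_k\le C\theta^kk^{-s}.
\]
\item[(ii)] If $s=1$, then, with $o(1)\to0$ as $k\to\infty$,
\[
\frac{1-o(1)}{e|\gamma|k}\le L_k\le\hat L_k\le\frac1{|\gamma|k}.
\]
\item[(iii)] If $s>1$, then
\[
1-\frac1s\le L_k\le\hat L_k\le1-\frac1s+\frac{1-\Delta}{|\gamma|\Delta}\,\theta^{-k}.
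\]
\end{enumerate}
The lower bounds hold already for the supremum of $L_k(E,U)$ over finite $E$ and $U$.
\end{theorem}

Thus the foresight needed to guarantee a small loss $\epsilon$ is of order $\ln(1/\epsilon)$ when
$|\gamma|<\ln(1/\Delta)$, and of order $1/\epsilon$ when $|\gamma|=\ln(1/\Delta)$. For larger
$|\gamma|$ no finite foresight suffices, although the process forgets its past at a geometric
rate. We do not identify the asymptotic constants in (i) and (ii).

For risk neutral nonhomogeneous models, Alden and Smith \cite{AS} showed that a Doeblin coefficient
acts on the rolling horizon error like a discount factor. See also \cite{HL}, \cite{Park}, and the
recent paper \cite{ZNQ}, where the regret decays exponentially in $k$ under a multistep span
contraction. In the risk sensitive case, convergence of value iteration is known for finite
homogeneous models \cite{BHP}, \cite{CM}, \cite{APS}, where the question of foresight does not
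arise. The nonhomogeneous risk sensitive results of \cite{Ste} assume that the ratios
$\bP_n^a(x,B)/\bP_n^a(x',B)$ are bounded. We make no such assumption, and our examples do not
satisfy it. We know of no earlier minimax bounds for \eqref{fun} under finite foresight.

The condition $\theta<1$ itself is known. Pitera and Stettner \cite[Theorem 4.1]{PS}, building on
\cite{DMS}, proved that it is sharp for bounded solutions of the homogeneous multiplicative
Poisson equation. Their two state chain \cite[Example 3.1]{PS} underlies our first example. For
uncontrolled Feynman--Kac semigroups, a contraction by $\theta$ per step follows from
\cite[Lemma 6]{GDM}, and the numbers $h_{n,m}$ used below occur in \cite[Lemma 10]{GDM}. A
contraction by $\theta$ gives neither the factor $k^{-s}$ in (i) nor any decay in (ii). We also
borrow the comparison of successive value iterates from Odoni \cite{Odo}, weighted distances from
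Hairer and Mattingly \cite{HM}, and averaging over random instances from Yao \cite{Yao}.

Section 2 contains a sharp estimate for products of Bellman operators. Section 3 applies it to
\eqref{Bel} and to $V^k$, with time dependent coefficients. The upper bound in (i) needs a finer
argument, given in Section 4. Section 5 proves the lower bounds and completes the proof of
Theorem~\ref{main}. Section 6 shows that the sign of $\gamma$ matters on a fixed finite state
space.

\section{Main technical theorem}

We work with the multiplicative form of \eqref{Bel}. Choose constants $\alpha_n$ and $r_n$ such that
\[
1\le G_n(x,a):=e^{\gamma(c_n(x,a)-\alpha_n)}\le r_n .
\]
This is always possible with $r_n=e^{|\gamma|\|c_n\|_{sp}}$. For $f\in C(E)$ put
\[
Q_n^af(x)=G_n(x,a)\bP_n^af(x),\qquad
M_nf(x)=\begin{cases}\max_aQ_n^af(x),&\gamma>0,\\ \min_aQ_n^af(x),&\gamma<0.\end{cases}
\]
The operator $M_n$ maps $C(E)$ into itself. It is monotone, positively homogeneous and continuous
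in the supremum norm, and it has Borel selectors. Moreover
$\tilde T_nw=\alpha_n+\gamma^{-1}\ln M_ne^{\gamma w}$. Write $M_{n,m}=M_n\cdots M_{m-1}$, with
$M_{n,n}$ the identity, and $Z_{n,m}=M_{n,m}1\ge1$. The rolling horizon control $u_n$ is a selector
for $M_nZ_{n+1,n+k}$. If $a$ attains $M_nf(x)$ and $a'$ attains $M_ng(x)$, then
\begin{equation}\label{between}
M_nf(x)-M_ng(x)\quad\text{lies between}\quad Q_n^a(f-g)(x)\quad\text{and}\quad Q_n^{a'}(f-g)(x).
\end{equation}
Let $W_N=\prod_{i<N}G_i(X_i,a_i)$ and $Y_N^V=\ee_x^VW_N$. For every strategy $V$ and bounded Borel
$f$,
\begin{equation}\label{step}
\ee_x^V[W_{n+1}f(X_{n+1})]=\ee_x^V[W_nQ_n^{a_n}f(X_n)],\qquad
J_{x,N}(V)=\frac1N\sum_{i<N}\alpha_i+\frac{\ln Y_N^V}{\gamma N}.
\end{equation}
In Sections 2 and 3, $\Delta_n\le 1$ may be any upper bound for the coefficient \eqref{defD}. We
use it through the inequality $\bP_n^af(x)-\bP_n^{a'}f(x')\le\Delta_n\|f\|_{sp}$. Define
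\[
\theta_{n,m}=\prod_{i=n}^{m-1}r_i\Delta_i,\qquad h_{n,m}=1+\sum_{i=n}^{m-1}(r_i-1)\theta_{n,i}.
\]

\begin{theorem}\label{tech}
Let $n<m$ and $0\le f\in C(E)$. Let $A$ and $B$ be the supremum and the infimum over
$(x,a)\in E\times U$ of
\[
\frac{\bP_n^aM_{n+1,m}f(x)}{\bP_n^aZ_{n+1,m}(x)} .
\]
Then $A-B\le\theta_{n,m}\|f\|_{sp}/h_{n,m}$.
\end{theorem}

\begin{remark}
Equality holds for $f=1_{\{1\}}$ and the uncontrolled chain on $\{0,1\}$ in which $0$ is absorbing,
$\bP_i(1,\{1\})=\Delta_i$, $G_i(0)=1$ and $G_i(1)=r_i$. In that case $M_{n,m}f(1)=\theta_{n,m}$ and
$Z_{n,m}(1)=h_{n,m}$.
\end{remark}

\begin{proof}
Put $D=A-B$. For $n<i\le m$ let
\[
\varphi_i=M_{i,m}f-AZ_{i,m},\qquad\psi_i=M_{i,m}f-BZ_{i,m},\qquad
p_i=\sup\varphi_i,\qquad q_i=-\inf\psi_i,
\]
and let $p_n=q_n=0$. For $n\le i<m$ let
\[
p_i'=\sup_{x,a}\bP_i^a\varphi_{i+1}(x),\qquad q_i'=-\inf_{x,a}\bP_i^a\psi_{i+1}(x).
\]
Since $Z_{n+1,m}$ is bounded, the definition of $A$ and $B$ gives $p_n'=q_n'=0$.

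Suppose that $p_{i-1}'\ge0$. Then $p_i\ge0$. If $i<m$, then \eqref{between} and $A\ge0$ give
$p_i\le\max\{p_i',r_ip_i'\}$, so that $p_i'\ge0$ and $p_i\le r_ip_i'$. The same reasoning applies
to $q_i$. By induction all these numbers are nonnegative and
\begin{equation}\label{t1}
p_i+q_i\le r_i(p_i'+q_i'),\qquad n\le i<m.
\end{equation}

Let $S_i=p_i+q_i+D$ and $\chi=\max\{\varphi_{i+1}+D,\,-q_{i+1}\}$. Since $Z_{i+1,m}\ge1$, we have
$\varphi_{i+1}+D\le\chi\le\psi_{i+1}$. Also $-q_{i+1}\le\chi\le p_{i+1}+D$. Hence
\[
\bP_i^a\varphi_{i+1}(x)-\bP_i^{a'}\psi_{i+1}(x')\le\bP_i^a\chi(x)-\bP_i^{a'}\chi(x')-D
\le\Delta_iS_{i+1}-D.
\]
Thus $p_i'+q_i'\le\Delta_iS_{i+1}-D$, and \eqref{t1} yields
\[
S_i+(r_i-1)D\le r_i\Delta_iS_{i+1},\qquad n\le i<m.
\]
Multiply this by $\theta_{n,i}$ and sum over $i$. As $S_n=D$ and $S_m=\|f\|_{sp}$, we obtain
$h_{n,m}D\le\theta_{n,m}\|f\|_{sp}$.
\end{proof}

\begin{corollary}\label{cor}
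For $n<m$ there are constants $1\le B_{n,m}\le A_{n,m}$ with
$A_{n,m}/B_{n,m}\le h_{n,m+1}/h_{n,m}$ and
\begin{equation}\label{AB}
B_{n,m}Q_n^aZ_{n+1,m}\le Q_n^aZ_{n+1,m+1}\le A_{n,m}Q_n^aZ_{n+1,m},\qquad a\in U.
\end{equation}
Moreover, for $n\le m\le l$,
\begin{equation}\label{cauchy}
\|\ln Z_{n,l}-\ln Z_{n,m}\|_{sp}\le\ln(h_{n,l}/h_{n,m}).
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem \ref{tech} to $f=M_m1$, which takes values in $[1,r_m]$. Then $B\ge1$ and
\[
A/B\le1+(r_m-1)\theta_{n,m}/h_{n,m}=h_{n,m+1}/h_{n,m}.
\]
Optimizing over $a$ in \eqref{AB} gives \eqref{cauchy} for $l=m+1$ and $m>n$. For $l=m+1$ and $m=n$
it follows from $1\le Z_{n,n+1}\le r_n$. The general case follows by the triangle inequality.
\end{proof}

\section{Applications}

We first solve the Bellman equation.

\begin{proposition}\label{exist}
Suppose that $h_{n,\infty}:=\lim_mh_{n,m}<\infty$ for every $n$. Then there are positive functions
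$H_n\in C(E)$ such that
\[
H_n=M_nH_{n+1},\qquad\|\ln H_n-\ln Z_{n,m}\|_{sp}\le\ln(h_{n,\infty}/h_{n,m}),\qquad m\ge n.
\]
In particular $\sup H_n\le h_{n,\infty}\inf H_n$, and $w_n=\gamma^{-1}\ln H_n$,
$\lambda_n=\alpha_n$ solve \eqref{Bel}.
\end{proposition}

\begin{proof}
Fix $\bar x\in E$. By \eqref{cauchy}, $Z_{n,m}/Z_{n,m}(\bar x)$ converges uniformly as $m\to\infty$
to a function $\hat H_n$ satisfying the stated estimate. By homogeneity and continuity of $M_n$ we
have $M_n\hat H_{n+1}=t_n\hat H_n$, where $t_n=M_n\hat H_{n+1}(\bar x)>0$. Take
$H_n=\hat H_n/(t_0\cdots t_{n-1})$.
\end{proof}

\begin{remark}
Let $r_i=e^{|\gamma|\|c_i\|_{sp}}$. As $\gamma\to0$, the number $|\gamma|^{-1}\ln h_{n,m}$ tends to
$\sum_{i=n}^{m-1}\Delta_n\cdots\Delta_{i-1}\|c_i\|_{sp}$, which is a partial sum of the series $R_n$
of \cite{Ste}. So $|\gamma|^{-1}\ln h_{n,\infty}$ is a risk sensitive counterpart of $R_n$.
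\end{remark}

The next bound does not require \eqref{Bel} to have a solution.

\begin{theorem}\label{rh}
For every model, strategy $V$, state $x$ and $k,N\ge1$,
\[
J_{x,N}(V)-J_{x,N}(V^k)\le\frac1{|\gamma|N}
\Big(\sum_{n=0}^{N-1}\ln\frac{h_{n,n+k+1}}{h_{n,n+k}}+\ln h_{N,N+k}\Big).
\]
\end{theorem}

\begin{proof}
Put $\Phi_n=Z_{n,n+k}$, $A_n=A_{n,n+k}$ and $B_n=B_{n,n+k}$. Let $\gamma>0$. By \eqref{AB} we have
$Q_n^a\Phi_{n+1}\le A_n\Phi_n$ for all $a$, and $Q_n^{u_n(x)}\Phi_{n+1}(x)\ge B_n\Phi_n(x)$.
Iterating \eqref{step} gives
\[
Y_N^V\inf\Phi_N\le\Phi_0(x)\prod_{n<N}A_n,\qquad
Y_N^{V^k}\sup\Phi_N\ge\Phi_0(x)\prod_{n<N}B_n.
\]
For $\gamma<0$ the same two inequalities hold with $V$ and $V^k$ interchanged. It remains to use
the bound on $A_n/B_n$ and the inequality $\sup\Phi_N\le h_{N,N+k}\inf\Phi_N$, which follows from
\eqref{cauchy}.
\end{proof}

From now on $0\le c_n\le1$. We take $r_n=r$ and $\alpha_n=\alpha$, where $\alpha=0$ if $\gamma>0$
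and $\alpha=1$ if $\gamma<0$. In the class $\cC(\Delta)$ we also take $\Delta_n=\Delta$. Then
$h_{n,n+j}=h_j$, where
\begin{equation}\label{hj}
h_j=1+(r-1)\sum_{i=0}^{j-1}\theta^i,\qquad h_{j+1}=\theta h_j+r-\theta,\qquad h_j\ge\theta^j.
\end{equation}
Theorem \ref{rh} gives
\begin{equation}\label{upper}
\hat L_k\le\frac1{|\gamma|}\ln\frac{h_{k+1}}{h_k}.
\end{equation}

\section{Loss below the critical risk factor}

For $s<1$ the bound \eqref{upper} is of order $\theta^k$. In this section we gain the factor
$k^{-s}$. The exponent comes from H\"older's inequality and the identity $\theta=\Delta^{1-s}$.

\begin{theorem}\label{sub}
If $s<1$, then $\hat L_k\le C\theta^kk^{-s}$ for all $k\ge1$, where $C$ depends only on $\gamma$
and $\Delta$.
\end{theorem}

Fix a model of class $\cC(\Delta)$ and assume $s<1$. The letter $C$ denotes constants that depend
only on $\gamma$ and $\Delta$ and may change from line to line. Put
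\[
h=1+\frac{r-1}{1-\theta}\ge r,\qquad\kappa=s(2h)^{s-1}\le1,\qquad\rho=\max\{r^{-1},\theta^s\}<1.
\]
Take $H_n$ from Proposition \ref{exist}, so that $\sup H_n\le h\inf H_n$. Define
\[
z_n=\inf_{x,a}\bP_n^aH_{n+1}(x),\qquad v_n=\frac{H_n}{z_n}-1,\qquad
\vep_n=\frac{z_n}{z_{n+1}}-1,
\]
and let $\vep_n=0$ for $n<0$. We have $\inf H_{n+1}\le z_n\le H_n$ and
\[
H_n\le r\big(z_n+\Delta\|H_{n+1}\|_{sp}\big)\le\big(r+\theta(h-1)\big)z_n=hz_n.
\]
Consequently $z_{n+1}\le z_n\le hz_{n+1}$, and for $n\ge0$
\begin{equation}\label{basic}
0\le v_n\le h-1,\qquad0\le\vep_n\le h-1,\qquad\vep_n=\inf_{x,a}\bP_n^av_{n+1}(x).
\end{equation}

\begin{lemma}\label{holder}
Let $P,P'$ be probability measures with $\sup_B(P(B)-P'(B))\le\Delta$, and let $v\ge0$ be a bounded
Borel function. Then
\begin{equation}\label{h1}
P(v^s)\le(P'v)^s+\theta(Pv)^s.
\end{equation}
If $b\ge0$ and a Borel function $d$ satisfies $|d(y)-d(y')|\le v(y)^s+v(y')^s+b$ for all $y,y'$,
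then
\begin{equation}\label{h2}
|Pd-P'd|\le\theta\big((Pv)^s+(P'v)^s+b/r\big).
\end{equation}
\end{lemma}

\begin{proof}
The measures $\mu=(P-P')^+\le P$ and $\mu'=(P'-P)^+\le P'$ have the same mass, which is at most
$\Delta$. H\"older's inequality gives $\mu(v^s)\le\Delta^{1-s}(\mu v)^s\le\theta(Pv)^s$, and
likewise $\mu'(v^s)\le\theta(P'v)^s$. Now \eqref{h1} follows from $P\le P'+\mu$ and Jensen's
inequality. For \eqref{h2} we may assume $\mu\neq0$. Integrating the hypothesis against
$\mu\otimes\mu'/\mu(E)$ gives $|Pd-P'd|\le\mu(v^s)+\mu'(v^s)+\Delta b$, and $\Delta=\theta/r$.
\end{proof}

For $\beta\ge0$ call a pair $(x,a)$ \emph{$\beta$-good at time $n$} if
$Q_n^aH_{n+1}(x)\le H_n(x)+\beta z_n$.

\begin{lemma}\label{drift}
Let $(x,a)$ be $\beta$-good at time $n$, and put $G=G_n(x,a)$ and $p=\bP_n^av_{n+1}(x)$. Then
\[
\max\big\{p^s+\kappa(G-1),\ Gp^s\big\}\le v_n(x)^s+2h(\vep_n^s+\beta^s).
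\]
\end{lemma}

\begin{proof}
Divided by $z_{n+1}$, the assumption reads $G(1+p)\le(1+\vep_n)(1+v_n(x)+\beta)$. By \eqref{basic},
the number $y=G(1+p)-1$ is at most $v_n(x)+h\vep_n+h\beta$. Therefore
\[
y^s\le v_n(x)^s+h(\vep_n^s+\beta^s).
\]
Since $p+G-1\le\min\{y,2h\}$, concavity of $t\mapsto t^s$ gives
$p^s+\kappa(G-1)\le(p+G-1)^s\le y^s$.

Next let $p_0=p-\vep_n$. By \eqref{basic} we have $0\le p_0\le\Delta(h-1)$. We claim that
\[
G^{1/s}p_0\le G(1+p_0)-1\qquad\text{for }G\in[1,r].
\]
This is an equality at $G=1$. At $G=r$ we have $r^{1/s}=1/\Delta$, and the claim is equivalent to
$p_0\le\Delta(h-1)$. The left side is convex in $G$ and the right side is affine, so the claim
follows. Hence $Gp^s\le Gp_0^s+r\vep_n^s\le y^s+h\vep_n^s$.
\end{proof}

We now estimate by how much the rolling horizon control fails to attain the optimum in the Bellman
equation.

\begin{lemma}\label{gap}
For all $n$ and $x$ the pair $(x,u_n(x))$ is $2rh\theta^{k-1}$-good at time $n$, and
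\[
\big|Q_n^{u_n(x)}H_{n+1}(x)-H_n(x)\big|\le
C\theta^kz_{n+k}\Big(v_n(x)^s+\frac1k+\sum_{j\ge0}\rho^j\vep_{n+j}^s\Big).
\]
\end{lemma}

\begin{proof}
Put $m=n+k$ and $d_i=H_i-tZ_{i,m}$ for $n\le i\le m$, where $t>0$ is chosen so that $d_n$ vanishes
at some point. Say that a function \emph{straddles zero} if its infimum is $\le0$ and its supremum
is $\ge0$. Suppose that $i<m$ and $d_i$ straddles zero. By \eqref{between} and $G_i\ge1$, so does
$(x,a)\mapsto\bP_i^ad_{i+1}(x)$, and hence so does $d_{i+1}$. By \eqref{between} again,
\[
\|d_i\|_{sp}\le r\Big(\sup_{x,a}\bP_i^ad_{i+1}(x)-\inf_{x,a}\bP_i^ad_{i+1}(x)\Big)
\le\theta\|d_{i+1}\|_{sp}.
\]
Thus all the $d_i$ straddle zero. Since $\|d_m\|_{sp}=\|H_m\|_{sp}\le hz_m$, we get
\begin{equation}\label{di}
\|d_i\|\le\|d_i\|_{sp}\le\delta_i:=h\theta^{m-i}z_m,\qquad n\le i\le m.
\end{equation}

For $n\le i<m$ call $(x,a)$ \emph{relevant at time $i$} if $a$ attains $M_iH_{i+1}(x)$ or
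$M_iZ_{i+1,m}(x)$. In the first case the pair is $0$-good. In the second case
\begin{equation}\label{ident}
Q_i^aH_{i+1}(x)-H_i(x)=Q_i^ad_{i+1}(x)-d_i(x),
\end{equation}
which is at most $2r\delta_{i+1}$ by \eqref{di}. As $z_m\le z_i$, every relevant pair is
$\beta_i$-good with $\beta_i=2rh\theta^{m-i-1}$. For $i=n$ this is the first assertion.

Let $K=1/(\kappa\theta)\ge1$, $b_m=1$ and $b_i=b_{i+1}/r+4h(\vep_i^s+\beta_i^s)$. We show by
backward induction that
\begin{equation}\label{weighted}
|d_i(x)-d_i(x')|\le K\delta_i\big(v_i(x)^s+v_i(x')^s+b_i\big),\qquad x,x'\in E.
\end{equation}
For $i=m$ this follows from \eqref{di}. Assume it for $i+1$. Let $(x,a)$ and $(x',a')$ be relevant
at time $i$, and let $G,p$ and $G',p'$ be the corresponding numbers from Lemma \ref{drift}. Note
that $\theta\delta_{i+1}=\delta_i$ and $\delta_{i+1}=K\kappa\delta_i$. Using \eqref{di}, then
\eqref{h2}, and then Lemma \ref{drift}, we obtain
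\begin{align}
|Q_i^ad_{i+1}(x)-Q_i^{a'}d_{i+1}(x')|
&\le|\bP_i^ad_{i+1}(x)-\bP_i^{a'}d_{i+1}(x')|+(G+G'-2)\delta_{i+1}\nonumber\\
&\le K\delta_i\big(p^s+\kappa(G-1)+(p')^s+\kappa(G'-1)+b_{i+1}/r\big)\nonumber\\
&\le K\delta_i\big(v_i(x)^s+v_i(x')^s+b_i\big).\label{pairs}
\end{align}
Together with \eqref{between} this proves \eqref{weighted} for $i$.

Now take $i=n$ and $x'=x$. By \eqref{ident}, \eqref{between} and \eqref{pairs},
\[
\big|Q_n^{u_n(x)}H_{n+1}(x)-H_n(x)\big|\le Kh\theta^kz_{n+k}\big(2v_n(x)^s+b_n\big).
\]
Finally
\[
b_n=r^{-k}+4h\sum_{j=0}^{k-1}r^{-j}\big(\vep_{n+j}^s+\beta_{n+j}^s\big)
\le C\Big(k\rho^{k-1}+\sum_{j\ge0}\rho^j\vep_{n+j}^s\Big),
\]
and $k\rho^{k-1}\le C/k$.
\end{proof}

The next lemma expresses a trade-off: if the $\vep_i$ are much larger than $1/k$, then
$z_{n+k}/z_n$ is small.

\begin{lemma}\label{aver}
For all integers $j$ and $l\ge0$,
\[
\sum_{n=l}^{l+k-1}\frac{z_{n+k}}{z_n}\,\vep_{n+j}^s\le C(1+|j|)k^{1-s}.
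\]
\end{lemma}

\begin{proof}
Let $\tau_i=\ln(z_i/z_{l+k})$ for $i\ge0$. The intervals $[\tau_{i+1},\tau_i]$ have disjoint
interiors, and their lengths $\ln(1+\vep_i)$ lie between $\vep_i/h$ and $\ln h$. Let $l\le n<l+k$
and $n+j\ge0$. Then $\tau_n\ge0$ and $z_{n+k}/z_n\le e^{-\tau_n}$. Every
$u\in[\tau_{n+j+1},\tau_{n+j}]$ satisfies $|u|\le\tau_n+(|j|+1)\ln h$, so that
$e^{-\tau_n}\le\min\{1,h^{|j|+1}e^{-|u|}\}$. Therefore
\[
\sum_{n=l}^{l+k-1}\frac{z_{n+k}}{z_n}\,\vep_{n+j}
\le h\int_{\mathbb R}\min\{1,h^{|j|+1}e^{-|u|}\}\,du=2h\big(1+(|j|+1)\ln h\big).
\]
Since $z_{n+k}/z_n\le(z_{n+k}/z_n)^s$, H\"older's inequality gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sub}]
Write $\ee=\ee_x^{V^k}$ and
\[
Y_n=\ee W_n,\qquad y_n=\frac{\ee[W_nv_n(X_n)^s]}{Y_n},\qquad F_n=\ee[W_nH_n(X_n)].
\]
By \eqref{h1} and \eqref{basic} we have
$\bP_n^a(v_{n+1}^s)\le\vep_n^s+\theta(\bP_n^av_{n+1})^s$. Combine this with \eqref{step}, the bound
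on $Gp^s$ in Lemma \ref{drift}, and the first assertion of Lemma \ref{gap}. Since $Y_{n+1}\ge Y_n$
and $\theta^{s(k-1)}\le C/k$, we get
\[
y_{n+1}\le\theta y_n+C(\vep_n^s+1/k).
\]
As $y_0\le h$ and $\theta\le\rho$, it follows that
$y_n\le C\big(\theta^n+1/k+\sum_{j\ge1}\rho^j\vep_{n-j}^s\big)$.

We have $F_n\ge z_nY_n$. Also $F_{n+1}\ge F_n/h$, because $Q_n^aH_{n+1}\ge z_n\ge H_n/h$. Hence
\eqref{step} and Lemma \ref{gap} give
\[
\Big|\ln\frac{F_{n+1}}{F_n}\Big|\le h\,\frac{|F_{n+1}-F_n|}{F_n}
\le C\theta^k\,\frac{z_{n+k}}{z_n}
\Big(\theta^n+\frac1k+\sum_{j\in\mathbb Z}\rho^{|j|}\vep_{n+j}^s\Big).
\]
Sum over $n<N$ in blocks of length $k$. By Lemma \ref{aver} and $z_{n+k}\le z_n$,
\begin{equation}\label{FN}
\limsup_{N\to\infty}\frac1N\Big|\ln\frac{F_N}{F_0}\Big|\le C\theta^kk^{-s}.
\end{equation}

Let $V$ be any strategy. By \eqref{step} and $H_n=M_nH_{n+1}$, the expectation
$\ee_x^V[W_NH_N(X_N)]$ is at most $F_0$ if $\gamma>0$, and at least $F_0$ if $\gamma<0$. Since
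$z_N\le H_N\le hz_N$, we obtain $Y_N^V/Y_N\le hF_0/F_N$ in the first case and
$Y_N/Y_N^V\le hF_N/F_0$ in the second. In both cases
\[
J_{x,N}(V)-J_{x,N}(V^k)\le\frac{\ln h+|\ln(F_N/F_0)|}{|\gamma|N},
\]
and the theorem follows from \eqref{FN}.
\end{proof}

\section{Lower bounds}

We use two families of finite models in which the merit of a control is disclosed only $k$ periods
after it is chosen. In both, $U=\{1,\ldots,q\}$ with $q\ge2$, the process starts from a
distinguished state $o$, and
\[
\bP_n^af(x)=(1-\Delta)f(o)+\Delta f(\Psi_n(x,a))
\]
for given maps $\Psi_n$. Thus $\Delta_n\le\Delta$. We realize the process with independent
indicators $\zeta_n$ of mean $1-\Delta$, which mark the \emph{resets} to $o$.

The rewards depend on a \emph{key} $\xi=(\xi_0,\xi_1,\ldots)$ with $\xi_n\in U$. They are specified
through $G_n\in\{1,r\}$, so that $c_n\in\{0,1\}$. A control $a$ is called \emph{heavy at time $n$}
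if $a=\xi_n$ in the case $\gamma>0$, and if $a\ne\xi_n$ in the case $\gamma<0$. Let $I_n$ be the
indicator that $a_n$ is heavy at time $n$. Both families have the following properties.
\begin{enumerate}
\item[(a)] $G_n$ depends on the key only through $\xi_i$, $i\le n-k$.
\item[(b)] For some $T$, each $G_n(X_n,a_n)$ is a function of $(I_i,\zeta_i)$,
$\max\{n-T,0\}\le i<n$. This function depends neither on the key nor on the strategy.
\item[(c)] If the $I_i$ are independent with mean $p$ and independent of the resets, then
$(\ee W_N)^{1/N}$ tends to a limit $\Lambda(p)$. This limit is continuous in $p\in[0,1]$ and does
not depend on $q$.
\end{enumerate}

\begin{lemma}\label{key}
Assume (a)--(c). For every rule with foresight $k$ there is a key for which the loss at $o$ is at
least
\[
\frac1{|\gamma|}\ln\frac{\Lambda(1)}{\Lambda(1/q)}\quad\text{if }\gamma>0,\qquad
\frac1{|\gamma|}\ln\frac{\Lambda(1-1/q)}{\Lambda(0)}\quad\text{if }\gamma<0.
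\]
Consequently $L_k\ge|\gamma|^{-1}\ln(\Lambda(1)/\Lambda(0))$.
\end{lemma}

\begin{proof}
For every key, the strategy $a_n=\xi_n$ has $J_o=\alpha+\gamma^{-1}\ln\Lambda(1)$ if $\gamma>0$, and
$J_o=\alpha+\gamma^{-1}\ln\Lambda(0)$ if $\gamma<0$. Let $p=1/q$ if $\gamma>0$ and $p=1-1/q$ if
$\gamma<0$. Let $V(\xi)$ be the strategy given by the rule. It suffices to find a key with
$J_o(V(\xi))\le\alpha+\gamma^{-1}\ln\Lambda(p)$.

By (a), the kernel $\pi_n$ of $V(\xi)$ depends only on $\xi_0,\ldots,\xi_{n-1}$. In particular
$Y_N(\xi)=\ee_o^{V(\xi)}W_N$ depends only on $\xi_0,\ldots,\xi_{N-1}$. Fix $l\ge1$ and
$\xi_0,\ldots,\xi_{l-1}$, and draw the remaining letters independently and uniformly. For $n\ge l$
the letter $\xi_n$ is independent of the family consisting of the earlier letters, the controls
$a_0,\ldots,a_n$, and all resets. So the $I_n$, $n\ge l$, are independent with mean $p$ and
independent of the resets. By (b), all but the first $l+T$ factors of $W_N$ have the same joint law
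as in (c). The first $l+T$ factors lie in $[1,r]$. Hence the mean $\bar Y_N$ of $Y_N(\xi)$
satisfies $\bar Y_N^{1/N}\to\Lambda(p)$.

For each $N>l$ we can choose $\xi_l,\ldots,\xi_{N-1}$ so that $Y_N(\xi)\le\bar Y_N$ if $\gamma>0$,
and $Y_N(\xi)\ge\bar Y_N$ if $\gamma<0$. For $N$ large this gives
\[
J_{o,N}(V(\xi))\le\alpha+\gamma^{-1}\ln\Lambda(p)+1/l,
\]
whatever the later letters are. Repeating the construction with $N$ in place of $l$ produces the
required key. The last assertion follows by letting $q\to\infty$.
\end{proof}

\begin{example}\label{ex1}
Let $T>k$ and $E=\{o\}\cup U$. Put $\Psi_n(x,a)=a$ if $T$ divides $n$, and $\Psi_n(x,a)=x$
otherwise. For $n=lT+j$ with $0\le j<T$, set $G_n(x,a)=r$ in the following cases, and
$G_n(x,a)=1$ in all others:
\begin{itemize}
\item $j=0$;
\item $1\le j<k$ and $x\ne o$;
\item $j\ge k$, $x\ne o$ and $x$ is heavy at time $lT$.
\end{itemize}
Properties (a) and (b) are clear. Let $t=T$ if $I_{lT}=1$, and $t=k$ otherwise. The factor at time
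$lT+j$ equals $r$ exactly when $j<t$ and none of the first $j$ transitions of the period is a
reset. Given $I_{lT}$, the product over the period therefore has mean
$1+(r-1)\sum_{j<t}r^j\Delta^j=h_t$ in the situation of (c). Different periods are independent, so
(c) holds with
\[
\Lambda(p)=\big(ph_T+(1-p)h_k\big)^{1/T}.
\]
Lemma \ref{key} gives, for all $\gamma\neq0$ and $k\ge1$,
\begin{equation}\label{lower1}
L_k\ge\sup_{T>k}\frac1{|\gamma|T}\ln\frac{h_T}{h_k}>0.
\end{equation}
\end{example}

For $s<1$ the bound \eqref{lower1} is only of order $\theta^k/k$. In the second family a guess is
required at every step, and the factor $r$ is switched on after a delay of order $\ln k$.

\begin{example}\label{ex2}
Let $s<1$ and $\ell=\lceil\ln k/\ln(1/\Delta)\rceil$, and suppose that $k$ is so large that
$1\le\ell<k$. Let $E$ be the set of words over $U$ of length at most $k$, and let $o$ be the empty
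word. The word $\Psi_n(x,a)$ is obtained by appending $a$ to $x$, and then deleting the first
letter if the length exceeds $k$. Thus, if $X_n$ has length $k$, its first letter is $a_{n-k}$. Set
$G_n(x,a)=r$ in the following cases, and $G_n(x,a)=1$ in all others:
\begin{itemize}
\item the length of $x$ belongs to $\{\ell,\ldots,k-1\}$;
\item $n\ge k$, the length of $x$ is $k$, and its first letter is heavy at time $n-k$.
\end{itemize}
Then (a) holds, and (b) holds with $T=k$.

The length of $X_n$ is a Markov chain determined by the resets. In the situation of (c), the
factors of $W_N$ are conditionally independent given the resets. At length $j$ their mean $g(j)$ is
$1$ for $j<\ell$, is $r$ for $\ell\le j<k$, and is $1+p(r-1)$ for $j=k$. Hence (c) holds, and
$\Lambda(p)$ is the Perron root of the irreducible matrix on $\{0,\ldots,k\}$ with nonzero entries
\[
S(j,0)=(1-\Delta)g(j),\qquad S(j,\min\{j+1,k\})=\Delta g(j).
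\]
Let $\eta$ be its left Perron vector, normalized to have sum one. The equation
$\eta S=\Lambda\eta$ gives
\[
\Lambda=\sum_j\eta(j)g(j),\qquad
\eta(j)=(1-\Delta)(\Delta/\Lambda)^jr^{(j-\ell)^+}\ \ (j<k),\qquad
(\Lambda-\Delta g(k))\eta(k)=\theta\eta(k-1).
\]
Put $\omega=(1-\Delta)(r-1)r^{-\ell}$ and $\phi(t)=\omega\sum_{j=\ell}^{k-1}(\theta/t)^j$. For
$\Lambda_0=\Lambda(0)$ and $\Lambda_1=\Lambda(1)$ we have $1\le\Lambda_0\le\Lambda_1$ and
\[
\Lambda_0-1=\phi(\Lambda_0),\qquad
\Lambda_1-1=\phi(\Lambda_1)+\omega\sum_{j\ge k}(\theta/\Lambda_1)^j.
\]
With $h$ as in Section 4,
\[
\omega\sum_{j\ge\ell}\theta^j=(1-\Delta)(h-1)\Delta^\ell\le(h-1)/k.
\]
Therefore $\Lambda_1\le1+(h-1)/k$, and $|\phi'|\le h-1$ on $[1,\infty)$. Subtracting the two
equations yields
\[
h(\Lambda_1-\Lambda_0)\ge\omega\theta^k\Lambda_1^{-k}\ge\omega\theta^ke^{-h}.
\]
Moreover $r^{-\ell}\ge r^{-1}k^{-s}$ and $\ln(\Lambda_1/\Lambda_0)\ge(\Lambda_1-\Lambda_0)/h$. By
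Lemma \ref{key},
\begin{equation}\label{lower2}
L_k\ge\frac{(1-\Delta)(r-1)}{|\gamma|\,r\,h^2e^h}\;\theta^kk^{-s}.
\end{equation}
\end{example}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The upper bound is Theorem \ref{sub}. The lower bound follows from \eqref{lower2} for large
$k$, and from \eqref{lower1} for the finitely many remaining $k$.

(ii) Here $h_j=1+(r-1)j$, so $h_{k+1}/h_k\le1+1/k$ and \eqref{upper} gives the upper bound. For the
lower bound take $T=\lceil ek\rceil$ in \eqref{lower1}, and note that $h_T/h_k\to e$.

(iii) We have $\ln\theta/|\gamma|=1-1/s$. Since $h_T\ge\theta^T$, letting $T\to\infty$ in
\eqref{lower1} gives the lower bound. By \eqref{hj},
\[
\frac{h_{k+1}}{h_k}\le\theta\Big(1+\frac{1-\Delta}{\Delta}\,\theta^{-k}\Big),
\]
and \eqref{upper} gives the upper bound.

All models used for the lower bounds have finite $E$ and $U$.
\end{proof}

\section{Dependence on the sign of $\gamma$}

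The bounds in Theorem \ref{main} depend on $\gamma$ only through $|\gamma|$. This symmetry fails
when the number of states is fixed, because a risk seeking controller can hedge against the unknown
future by randomizing.

\begin{proposition}\label{sign}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] If $\gamma<0$, $s>1$, $|E|=3$ and $|U|=2$, then $L_k(E,U)\ge1-1/s$.
\item[(ii)] If $\gamma>0$ and $|E|=d<\infty$, there is a randomized rule with foresight $k$ whose
loss is at most $(\ln d)/(\gamma k)$ in every model with $0\le c_n\le1$. No assumption on
$\Delta_n$ is needed.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Lemma \ref{key} and Example \ref{ex1} with $q=2$ give
\[
L_k(E,U)\ge\frac1{|\gamma|T}\ln\frac{h_T+h_k}{2h_k}\qquad\text{for every }T>k.
\]
Use $h_T\ge\theta^T$ and let $T\to\infty$.

(ii) At each time $lk$ draw a target $y\in E$ uniformly and independently of the past. At the times
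$n=lk,\ldots,(l+1)k-1$ use a selector for $M_n(M_{n+1,(l+1)k}1_{\{y\}})$. The conditional laws of
the controls given the history define a strategy $\bar V$, and its kernel at time $n$ involves no
data beyond time $n+k-1$. So this is a rule with foresight $k$.

For a strategy $V$ put $\nu_l^V(y)=\ee_x^V[W_{lk}1_{\{y\}}(X_{lk})]$, and let
$\Gamma_l(y',y)=M_{lk,(l+1)k}1_{\{y\}}(y')$. By \eqref{step} we have
$\nu_{l+1}^V\le\nu_l^V\Gamma_l$ coordinatewise. For $\bar V$, restricting the expectation that
defines $\nu_{l+1}^{\bar V}(y)$ to the event that the target is $y$ gives
$\nu_{l+1}^{\bar V}\ge d^{-1}\nu_l^{\bar V}\Gamma_l$. By induction
$Y_{lk}^V\le d^lY_{lk}^{\bar V}$. Hence $Y_N^V\le r^kd^{N/k}Y_N^{\bar V}$ for all $N$, and the
assertion follows from \eqref{step}.
\end{proof}

\end{document}
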